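# When Truncation Erases a Dominance: A Simpler Proof That Spectral Error Does Not Control Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated singular value decomposition can approximate a zero-sum game arbitrarily well and still move its equilibrium set by a constant distance. Anonymous (2026) proved this by hiding matching pennies under a constant matrix. We show that it can be read off the matrix $\mathrm{diag}(1,-b)$: the second row is strictly dominated, and it becomes an equilibrium action once truncation deletes $-b$. The proof computes no singular vector and no mixed equilibrium. Its witness has the fewest possible rows, columns, and nonzero entries, and it raises the distance from $1$ to $\sqrt2$. We also shorten the proof of the accompanying selection-stability theorem and weaken its smallness hypothesis to the sharp condition $2(\epsilon+\eta)<\gamma$.

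## 1 Introduction

Replacing a payoff matrix by its best low-rank approximation changes each payoff by at most the spectral error. Equilibria depend on comparisons between payoffs, and a small change can turn a strict comparison into a tie. The main theorem of Anonymous (2026), which we call the *source paper*, makes the consequence precise: no function that vanishes with the spectral error bounds the distance between the two equilibrium sets.

The original proof is already short. It uses $J+bA$, where $J$ is the all-ones matrix and $A$ is matching pennies. It finds the truncation from the orthogonality and singular values of $J$ and $A$, removes $J$ by payoff invariance, and invokes the uniqueness of the mixed equilibrium of $A$. All three steps can be dropped. A diagonal matrix displays its own truncation, and opposite signs on a $2\times2$ diagonal make one row dominate the other.

We keep the theorem numbers of the source paper and assume none of its results. The contributions are:

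- **The main theorem by inspection.** One dominated row proves Theorem 4.1, with a larger constant and a minimal witness. The construction extends to every truncation rank.
- **Selection stability without outside-mass estimates.** One chain of inequalities reduces each perturbed game to a submatrix. This replaces the source's three-stage containment proof and its separate selection identity, and proves Theorem 4.3 under a weaker hypothesis.

The same reduction yields the source's Theorem 4.5. We include that proof for completeness and claim no simplification of it.

## 2 Related Work

The closest work is Anonymous (2026), which gives the only earlier proofs of these three theorems that we know. Kannan & Theobald (2005) observe that low-rank payoff approximation preserves approximate equilibria, and Jia & Rinard (2024) study players who perceive only a low-rank approximation. Discontinuity of the equilibrium set under general payoff perturbations is classical (Fudenberg & Tirole, 1991). Nie et al. (2026) illustrate it with scaled matching pennies and contrast it with the stability of exploitability. Theorem 4.1 requires in addition that the perturbation be a spectral truncation. Our truncated game $\mathrm{diag}(1,0)$ is a zero-sum version of the textbook example of an equilibrium that uses a weakly dominated action (van Damme, 1991). What we add is the observation that truncation produces it from a game in which the dominance is strict.

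Confining equilibria to a submatrix goes back to the saddles of Shapley (1964); see also Brandt et al. (2016). Lemma 4.2 is the standard argument that plays two equilibria against each other. The source paper uses that argument for its Theorem 4.5 and its explicit $3\times3$ family, but takes a longer route for the perturbed games of Theorem 4.3. We apply it to those games directly. The idea that a perturbation acts through its restriction to the optimal strategy sets is due to Mills (1956).

## 3 Problem Setup

In the game $M\in\mathbb R^{m\times n}$, a mixed row strategy $x$ maximizes $x^\top My$ and a mixed column strategy $y$ minimizes it. The equilibrium set $\mathrm{NE}(M)$ consists of the pairs of mutual best responses. We write $e_i$ for a pure strategy and $d_H$ for the Euclidean Hausdorff distance between sets of pairs.

**Truncation.** $\mathrm{Blind}_k(M)$ is the singular value decomposition of $M$ cut to its $k$ largest terms. A diagonal matrix $\sum_i d_ie_ie_i^\top$ is already decomposed, up to signs, so truncation keeps its $k$ entries of largest absolute value. Theorem 4.1 needs nothing further.

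**Gaps and error bounds.** The gap of $z=(x,y)$ is $\mathrm{Gap}_M(z)=\max_i(My)_i-\min_j(x^\top M)_j$, and its zero set is $\mathrm{NE}(M)$. Let $\|\cdot\|_{\max}$ be the largest absolute entry. Each coordinate of $My$ and $x^\top M$ is an average of entries, so

$$|\mathrm{Gap}_M(z)-\mathrm{Gap}_W(z)|\le 2\|M-W\|_{\max}.\tag{1}$$

The set $\mathrm{NE}_\epsilon(M)$ consists of the pairs in which each strategy guarantees the game value to within $\epsilon$. Such pairs have gap at most $2\epsilon$. With $\mathrm{dist}$ the $\ell_1$ distance on pairs, $M$ has an *error bound* $(\kappa,r)$ around a set $Z$ if $\mathrm{Gap}_M(z)\le r$ implies $\mathrm{dist}(z,Z)\le\kappa\,\mathrm{Gap}_M(z)$.

**Faces and selection.** Nonempty action sets $S_x,S_y$ define the *face* $F$ of pairs supported on them. Put $W_F=W[S_x,S_y]$, and let $Z_F(W)$ be the equilibrium set of $W_F$, viewed as a subset of $F$. It is nonempty, since every finite zero-sum game has an equilibrium (von Neumann, 1928). The face is *flat* for $M$, with value $v$ and margin $\gamma>0$, if

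$$M[S_x,S_y]=v,\qquad M[S_x^c,S_y]\le v-\gamma,\qquad M[S_x,S_y^c]\ge v+\gamma$$

hold entrywise. For a perturbation direction $D$, the *selection game* $D_F$ is *regular* if it has a unique equilibrium $z_D$ and an error bound $(\kappa_D,r_D)$ around it.

## 4 Theory

**One Dominated Row Defeats Every Modulus.** A strict dominance can rest on an arbitrarily small entry, and on a diagonal matrix truncation deletes the smallest entry first.

**Theorem 4.1** (No spectral modulus). *Suppose that $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfies*

$$d_H\big(\mathrm{NE}(M),\mathrm{NE}(\mathrm{Blind}_1(M))\big)\le\omega\big(\|M-\mathrm{Blind}_1(M)\|_2\big)$$

*for all zero-sum matrix games $M$. Then $\omega(b)\ge\sqrt2$ for all $0<b<1$. In particular, $\omega(t)$ cannot tend to $0$ as $t\to0$.*

*Proof.* Take

$$M=\begin{bmatrix}1&0\\0&-b\end{bmatrix},\qquad\text{so that}\qquad \mathrm{Blind}_1(M)=\begin{bmatrix}1&0\\0&0\end{bmatrix}$$

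and the spectral error is $b$. In $M$ the first row strictly dominates the second, so every equilibrium has $x=e_1$. In $\mathrm{Blind}_1(M)$ the second row and column vanish, so $(e_2,e_2)$ is an equilibrium. Hence $\omega(b)\ge\|e_1-e_2\|_2=\sqrt2$. □

No witness is smaller. A matrix that differs from its rank-one truncation has rank at least two, so it has at least two rows, two columns, and two nonzero entries. As in the source's example, the discarded singular value is positive and strictly below the retained one, so the truncation involves no tie-breaking. Appendix A.1 gives the same lower bound at every rank $k$.

**Selection Reduces to the Face.** The positive results concern games whose outside actions are strictly worse than equilibrium play on a face. Such a game has the same equilibria as its restriction.

**Lemma 4.2** (Face reduction). *Suppose that every $(p,q)\in Z_F(W)$ satisfies*

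$$(Wq)_i<p^\top Wq\quad(i\notin S_x),\qquad (p^\top W)_j>p^\top Wq\quad(j\notin S_y).$$

*Then $\mathrm{NE}(W)=Z_F(W)$.*

A flat face keeps these inequalities under every perturbation smaller than half its margin. This gives:

**Theorem 4.3** (Selection stability). *Let $F$ be flat for $M$ with margin $\gamma$. Let $\|D\|_{\max}\le1$ with $D_F$ regular, and let $\|M+\epsilon D-\widehat W\|_{\max}\le\eta$. Assume*

$$\epsilon>0,\qquad 2(\epsilon+\eta)<\gamma,\qquad 2\eta/\epsilon\le r_D.$$

*Then $\mathrm{NE}(M+\epsilon D)=\{z_D\}$. Moreover, each $\hat z\in\mathrm{NE}(\widehat W)$ lies in $F$ and satisfies*

$$\mathrm{dist}(\hat z,z_D)\le\min\{2\kappa_D\,\eta/\epsilon,\ 4\}.$$

The source paper assumes $4(\epsilon+\eta)(\gamma+\|M\|_{\max})<\gamma^2$. That forces $4(\epsilon+\eta)<\gamma$, so its theorem is a special case. Its proof bounds the perturbed value, then bounds the outside mass, and then excludes that mass by complementary slackness. The last step uses the block $M[S_x^c,S_y^c]$, which introduces $\|M\|_{\max}$. Our proof never estimates that block, and the resulting threshold cannot be relaxed.

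**Proposition 4.4** (The threshold is sharp). *Theorem 4.3 becomes false if $2(\epsilon+\eta)=\gamma$ is allowed.*

**Set Stability from the Same Reduction.** For an approximation $\widehat M$ of $M$, put $\eta=\|M-\widehat M\|_{\max}$. Let $\eta_F$ be the largest value of $|M_{ij}-\widehat M_{ij}|$ with $i\in S_x$ or $j\in S_y$. Write $Z_F=Z_F(M)$, and let $v_F$ be the value of $M_F$.

**Theorem 4.5** (Two-sided stability). *Assume the following for some $\gamma>0$:*

*(i) $\widehat M_F=M_F$;*

*(ii) each $(p,q)\in Z_F$ has $(Mq)_i\le v_F-\gamma$ for $i\notin S_x$ and $(p^\top M)_j\ge v_F+\gamma$ for $j\notin S_y$;*

*(iii) $\eta_F<\gamma$;*

*(iv) $M$ has an error bound $(\kappa,r)$ around $Z_F$.*

*Then both games have equilibrium set $Z_F$. If $\epsilon\ge0$ and $2(\epsilon+\eta)\le r$, then also*

$$d_H\big(\mathrm{NE}_\epsilon(M),\mathrm{NE}_\epsilon(\widehat M)\big)\le2\kappa(\epsilon+\eta).$$

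Appendix A contains the remaining proofs.

## A Proofs

### A.1 Impossibility at every rank

Fix $k\ge1$ and $0<b<1$. Let $M=\mathrm{diag}(1,-1,\dots,-1,-b)$, with $k-1$ entries equal to $-1$. Rank-$k$ truncation deletes only $-b$, so its error is $b$ and it has the equilibrium $(e_{k+1},e_{k+1})$. For $(x,y)\in\mathrm{NE}(M)$ and $j\ge2$,

$$0\le y_1=(My)_1\le x^\top My\le(x^\top M)_j=M_{jj}x_j.$$

Since $M_{jj}<0$, this forces $x_j=0$. Thus $x=e_1$, and the Hausdorff distance is at least $\sqrt2$. □

### A.2 Proofs of Lemma 4.2, Theorem 4.3, and Proposition 4.4

**Proof of Lemma 4.2.** Let $(p,q)\in Z_F(W)$ and $w=p^\top Wq$. Every row earns at most $w$ against $q$, and every column concedes at least $w$ against $p$. This holds inside the face by restricted optimality, and strictly outside it by hypothesis. Hence $(p,q)\in\mathrm{NE}(W)$.

Conversely, fix one such pair and let $(x,y)\in\mathrm{NE}(W)$. Then

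$$w\le p^\top Wy\le x^\top Wy\le x^\top Wq\le w.$$

Outside mass in $y$ would make the first inequality strict, and outside mass in $x$ would make the last one strict. So $(x,y)$ lies in $F$, and it is therefore an equilibrium of $W_F$. □

**Proof of Theorem 4.3.** Put $\rho=\epsilon+\eta<\gamma/2$, and let $W$ be either $M+\epsilon D$ or $\widehat W$. Then $\|W-M\|_{\max}\le\rho$. For $(p,q)\in F$, $i\notin S_x$, and $j\notin S_y$, flatness gives

$$(Wq)_i\le v-\gamma+\rho<v-\rho\le p^\top Wq\le v+\rho<v+\gamma-\rho\le(p^\top W)_j.$$

By Lemma 4.2, each of the two games has the same equilibria as its face block.

The block of $M+\epsilon D$ is a constant plus $\epsilon D_F$. Its gap is therefore $\epsilon\,\mathrm{Gap}_{D_F}$, and its only equilibrium is $z_D$. Each $\hat z\in\mathrm{NE}(\widehat W)$ lies in $F$ and has gap zero in $\widehat W_F$, so (1), applied to the two blocks, gives $\mathrm{Gap}_{D_F}(\hat z)\le2\eta/\epsilon\le r_D$. Regularity yields $\mathrm{dist}(\hat z,z_D)\le2\kappa_D\eta/\epsilon$. Finally, any two strategy pairs are within $\ell_1$ distance $4$. □

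**Proof of Proposition 4.4.** Take the one-row matrices $M=(0,\gamma)$, $D=(1,-1)$, and $\widehat W=(\gamma/2,\gamma/2)$, with $S_x=S_y=\{1\}$ and $\epsilon=\eta=\gamma/4$. The face is flat with margin $\gamma$, and $\|M+\epsilon D-\widehat W\|_{\max}=\eta$. The $1\times1$ selection game is regular with every radius. However, $(e_1,e_2)$ is an equilibrium of $\widehat W$ outside $F$. □

### A.3 Proof of Theorem 4.5

The argument follows the source paper. By (i), the two games share $Z_F$ and $v_F$. Against a strategy supported on the face, the payoff of a pure action differs between them by at most $\eta_F$. Conditions (ii) and (iii) therefore let us apply Lemma 4.2 to both games, so $\mathrm{NE}(M)=\mathrm{NE}(\widehat M)=Z_F$.

By (1), a point $z$ of either $\mathrm{NE}_\epsilon(M)$ or $\mathrm{NE}_\epsilon(\widehat M)$ has $\mathrm{Gap}_M(z)\le2(\epsilon+\eta)\le r$. By (iv), it lies within $2\kappa(\epsilon+\eta)$ of $Z_F$ in the $\ell_1$ distance, and hence in the Euclidean distance. Both sets contain $Z_F$, which proves the bound. □

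## Conclusion

Two nonzero payoffs and one dominated row suffice to show that spectral accuracy does not control the equilibrium set. In the other direction, an error below half the margin of a flat face keeps every equilibrium on that face, and selection stability follows by comparing two submatrices.
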